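\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}
\title{The Single Source $K$ Terminal Network:\\ Coding Past the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source in a directed network holds independent messages, and each of $K$ terminals requests an arbitrary subset of them. For $K=2$ the cut-set bound is known to be achievable without mixing different messages. We prove that for every $K$, vector linear codes achieve the cut-set bound to within a factor $K^{2/5}(\log K)^{O(1)}$. This requires mixing messages: solutions that keep them apart lose a factor $\Omega(\sqrt K)$ in the worst case. Linear codes in any fixed characteristic lose $\Omega(K^{1/4})$ in the worst case. When the traffic consists of one common message and $K$ private messages, the worst-case factor over all codes is exactly $(2K-3)/(K-1)$, and it is attained with the private messages routed.
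\end{abstract}

\section{Introduction}
Ahlswede {\it et al.} \cite{al} proved that a source can multicast at any rate allowed by the cuts separating it from the individual terminals, and linear codes suffice for this \cite{lc}, \cite{km}. Cuts also determine the capacity region when there are two terminals with different demands. This was shown by Ramamoorthy and Wesel \cite{rw} and, independently, by Ngai and Yeung \cite{ny} and Erez and Feder \cite{ef}. The solution in \cite{rw} is \emph{separated}: every message has its own share of the capacity, the private messages are routed, and only the common message is coded.

With three terminals the cut-set bound is no longer tight. Stronger outer bounds were given by Salimi {\it et al.} \cite{slc}, and capacity regions are known for combination networks with three terminals \cite{gt} or with special message sets \cite{spd}, \cite{sv}. Chan and Grant \cite{cg} showed that the exact region of a general single source network can be extremely hard to determine, even with two messages. We therefore ask what fraction of the cut-set bound can always be achieved. (For undirected multiple unicast, this question is studied in \cite{cao}.)

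Serving the terminals in pairs loses a factor $\lceil K/2\rceil$. The best guarantee that we can extract from the literature is $O(\sqrt K)$, and it comes from oblivious routing. Al-Najjar {\it et al.} \cite{abl}, improving on \cite{hklr}, show that one can fix a unit flow to each terminal so that every routable vector of unicast demands overloads the edges by $O(\sqrt K)$. A coded multicast needs on each edge only the largest of the flows to its terminals, so the same factor holds for separated solutions. These cannot do better in order of magnitude.

In this paper we lower the exponent from $1/2$ to $2/5$, for all directed networks and all demands, by coding across messages with long blocks. We also show that linear codes must lose a polynomial factor in the worst case. The optimal exponent remains open. For one common message and $K$ private messages we find the worst-case factor exactly, and the case $K=2$ of that result is the theorem of \cite{rw}.

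Our code first gives the terminals side information and then sends mixtures of messages. This is the idea of coded caching, due to Maddah-Ali and Niesen \cite{mn}. We express it in exterior algebra, as has been done for storage codes \cite{dlw}, so that both stages can pass through an arbitrary network. The analysis uses the min-max theorem for noncommutative rank \cite{fr}, \cite{iqs} and the parametric minimization that underlies principal partitions \cite{fuj}.

\section{Problem Formulation}
The network is a finite directed graph $G=(V,E)$, possibly with cycles, whose edges are noiseless and have real capacities $c(e)\ge0$. It has a source $S$ and terminals $T_1,\dots,T_K$, with $K\ge2$. We identify $T_t$ with its index $t\in[K]$. For each nonempty $M\subseteq[K]$ the source holds a message $X_M$ of rate $H_M\ge0$, requested by the terminals in $M$. The messages are independent and uniform. For $A\subseteq[K]$ put
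\begin{align*}
f(A)&=\mbox{min-cut}(S,\{T_t:t\in A\}),\\
g(A)&=\sum_{M\cap A\ne\emptyset}H_M .
\end{align*}
The \emph{cut conditions} are $f(A)\ge g(A)$ for all $A$.

A code of block length $n$, or with $n$ \emph{uses} of the network, is a fixed finite sequence of transmissions that puts at most $nc(e)$ symbols on each edge $e$. Each transmission is a function of what its sender already knows. Rates are measured in symbols per use. They are \emph{achievable} if they can be approached with vanishing error probability. In a \emph{linear} code the symbols lie in a finite field, all operations are linear, decoding is exact, and $n$ is arbitrary.

A \emph{separated solution} is a family of capacity functions $c_M\ge0$ with $\sum_Mc_M\le c$ such that, for each $t\in M$, there is a flow of value $H_M$ from $S$ to $T_t$ within $c_M$. By \cite{al} the rates are then achievable, and messages with $|M|=1$ are routed.

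For subspaces $P,Q$ we write $\dim(P|Q)=\dim(P+Q)-\dim Q$. For a family $(P_t)$ we write $P_B=\sum_{t\in B}P_t$. Let $\ell=\lceil\log_2K\rceil+1$. The notation $a\lesssim b$ means $a\le C\ell^Cb$ for an absolute constant $C$.

\section{Results}
Our main result is the following.

\begin{theorem}\label{main}
{\it There is an absolute constant $C$ with the following property. Consider any directed network with one source, $K\ge2$ terminals and arbitrary rates $(H_M)$. If
\begin{equation}\label{hyp}
f(A)\ge C K^{2/5}(\log_2K)^C\,g(A)\quad\mbox{for all }A\subseteq[K],
\end{equation}
then the rates are achievable by linear codes over any given finite field. Conversely, if $f(A)<g(A)$ for some $A$, then no code achieves them.}
\end{theorem}
\medskip

The proof comes after six lemmas. In the first five the network is acyclic, all edges have unit capacity, parallel edges are allowed, no edge enters $S$, and the terminals are distinct sinks. We work over the algebraic closure $\F$ of the given field. This is harmless: the coefficients of a code lie in a finite extension, and expanding the symbols in a basis gives a code with the same rates over the given field.

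Let $L$ be a finite-dimensional space. We say that subspaces $P_t\subseteq L$ are \emph{realized in $u$ uses} if there is a linear code of block length $u$ in which $S$ chooses an arbitrary $\xi\in L^*$ and each $T_t$ learns the restriction of $\xi$ to $P_t$. Generic coding coefficients realize in one use a family with
\begin{equation}\label{generic}
\dim P_B=f(B)\quad\mbox{for all }B .
\end{equation}
This is standard \cite{lc}, \cite{km}. For each $B$, routing along a maximum flow shows that some minor of order $f(B)$ is a nonzero polynomial in the coefficients, and we choose a point where none of these minors vanishes.

The first lemma combines two realized families. Its cost grows only as the square root of the number of message symbols.

\begin{lemma}\label{mix}
Let $P_t\subseteq L$ be realized in $u$ uses and $W_t\subseteq L'$ in $u'$ uses. Let $\beta:L'\otimes L\to\F^m$ be linear. Then the source can send a block of vectors $x\in\F^m$ so that, for each of them, every $T_t$ learns $\beta(z)\cdot x$ for all $z\in W_t\otimes P_t$. The number of uses per vector can be made at most $2\sqrt{muu'}+\zeta$ for any $\zeta>0$.
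\end{lemma}

\pf Embed $L$ in a space $\hat L$ of dimension $D$, and let $\Lambda^j$ be the $j$th exterior power of $\hat L^*$, where $0<j<D$. Regard a block of $\binom Dj$ vectors as elements $x_1,\dots,x_m\in\Lambda^j$. Choose linear maps $\beta_a:L'\to\hat L^*$ such that $\langle\beta_a(w),v\rangle$ is the $a$th coordinate of $\beta(w\otimes v)$. Let $\iota_v$ denote contraction with $v$.

For each $a$, the map $v\mapsto\iota_vx_a$ consists of $\binom D{j-1}$ functionals on $L$. Send them with the first code. The map
\[
y:L'\to\Lambda^{j+1},\qquad y(w)=\sum_a\beta_a(w)\wedge x_a,
\]
consists of $\binom D{j+1}$ functionals on $L'$. Send them with the second code. The product rule for contraction gives
\[
\iota_vy(w)+\sum_a\beta_a(w)\wedge\iota_vx_a=\sum_a\langle\beta_a(w),v\rangle x_a .
\]
Terminal $T_t$ knows the left side whenever $w\in W_t$ and $v\in P_t$. Such tensors $w\otimes v$ span $W_t\otimes P_t$, so it learns what is required.

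With $\epsilon=j/(D-j)$, the number of uses per vector is
\[
mu\frac{j}{D-j+1}+u'\frac{D-j}{j+1}\le mu\epsilon+\frac{u'}{\epsilon}.
\]
Since $D$ may be arbitrarily large, $\epsilon$ can be any positive rational. Let it approach $\sqrt{u'/(mu)}$. \done

To prescribe $\beta$ separately for different terminals, we want $\sum_tW_t\otimes P_t$ to have large dimension. The next lemma guarantees this in terms of a generalized cut. Given $P_t\subseteq L$ for $t\in A$, a \emph{labelling} assigns a subspace $Q_v\subseteq L$ to each node, with $Q_S=0$ and $Q_{T_t}=P_t$ for $t\in A$. Define
\[
\Gamma(A)=\min_{\rm labellings}\ \sum_{(u,v)\in E}\dim(Q_v|Q_u).
\]

We use the following min-max theorem \cite{fr}, \cite{iqs}. Let $\mathcal B$ be a linear space of linear maps $\mathcal X\to\mathcal Y$ between finite-dimensional spaces over an infinite field $\F$, and let $\mathcal BZ$ be the span of all images of a subspace $Z$. Then for some $N\ge1$, an element of $\F^{N\times N}\otimes\mathcal B$ has rank
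\begin{equation}\label{ncrank}
N\min_{Z\subseteq\mathcal X}\,(\dim\mathcal X-\dim Z+\dim\mathcal BZ).
\end{equation}

\begin{lemma}\label{tensor}
For some $N\ge1$, a family $W_t\subseteq L'$, $t\in A$, can be realized in $N$ uses so that
\[
\dim\sum_{t\in A}W_t\otimes P_t\ge N\,\Gamma(A).
\]
Here $\dim L'$ is $N$ times the out-degree of $S$, and $\dim W_t$ is at most $N$ times the in-degree of $T_t$. The same holds for every multiple of $N$.
\end{lemma}

\pf Let $E'$ be the set of edges that do not leave $S$. Let $\mathcal Y$ have a summand $\mathcal Y_e=L$ for every $e\in E$. Let $\mathcal X$ have a summand $\mathcal X_e=L$ for every $e\in E'$, and a further summand $\mathcal X'_e=P_t$ for every edge $e$ entering a terminal $t\in A$. Let $\mathcal B$ be spanned by the following inclusions, each extended by zero on the other summands: $\mathcal X_e\to\mathcal Y_e$; $\mathcal X_e\to\mathcal Y_{e'}$ for each $e'$ entering the tail of $e$; and $\mathcal X'_e\to\mathcal Y_e$.

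Take a subspace $Z\subseteq\mathcal X$ with projections $Z_e\subseteq\mathcal X_e$ and $Z'_e\subseteq\mathcal X'_e$, and put $Z_e=0$ for $e\notin E'$. Define a labelling by $Q_{T_t}=P_t$ for $t\in A$ and, at every other node $v$, by letting $Q_v$ be the sum of the $Z_e$ over the edges leaving $v$. Thus $Z_e\subseteq Q_u$ for $e=(u,v)$.

The space $\mathcal BZ$ is a direct sum over the edges $e=(u,v)$. Its component is $Z_e+Z'_e$ if $v$ is a terminal in $A$, and $Z_e+Q_v$ otherwise. Also, $\dim Z$ is at most the sum of the dimensions of its projections. Hence the bracket in (\ref{ncrank}) is at least $|E'|\dim L$ plus one term for each edge, equal in the two cases to
\[
\dim(Z'_e|Z_e)+\dim(Q_v/Z'_e)\quad\mbox{and}\quad\dim(Q_v|Z_e).
\]
Either term is at least $\dim(Q_v|Q_u)$. So some $\Phi\in\F^{N\times N}\otimes\mathcal B$ has rank at least $N(|E'|\dim L+\Gamma(A))$.

This is a Zariski-open condition, so we may assume that the coefficient of each inclusion $\mathcal X_e\to\mathcal Y_e$ is invertible. After a change of basis in the domain it is the identity. On the summands $\F^N\otimes\mathcal X_e$ we then have $\Phi=\Psi\otimes{\rm id}_L$, where
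\[
\Psi:\bigoplus_{e\in E'}\F^N\to\bigoplus_{e\in E}\F^N .
\]
Let $L'$ be the cokernel of $\Psi$. A functional on $L'$ is an assignment of $N$ symbols to each edge, in which the symbols on each $e\in E'$ are a fixed linear function of those entering its tail. These are exactly the transmissions of a linear code with free inputs on the edges leaving $S$. This code realizes $(W_t)$, where $W_t$ is the image in $L'$ of the summands of the edges entering $T_t$.

Modulo $({\rm im}\,\Psi)\otimes L$, whose dimension is at most $N|E'|\dim L$, the image of $\Phi$ lies in $\sum_tW_t\otimes P_t$. This proves the bound. Repeating the code handles multiples of $N$. \done

We next show that if small sets of the $P_t$ are roughly independent, then a small value of $\Gamma(A)$ forces a bottleneck in the network.

\begin{lemma}\label{label}
Let $\theta>0$ and $r\ge2\theta$. Suppose that $\dim P_B\ge\min\{\theta|B|,r\}$ for all $B\subseteq A$. Then one can delete at most $4\Gamma(A)/r$ edges so that the min-cut function $f'$ of the remaining network satisfies
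\[
\sum_{t\in A}f'(\{t\})\le2\Gamma(A)/\theta .
\]
\end{lemma}

\pf Fix an optimal labelling. An edge $(u,v)$ enters the node set $\{w:\dim Q_w\ge a\}$ for a set of thresholds $a$ of measure at most $\dim(Q_v|Q_u)$. So for some $a\in(0,r/4]$, at most $4\Gamma(A)/r$ edges enter it. Delete them. Every node still reachable from $S$ has $\dim Q_v\le r/4$.

For $\dim Q\le r/4$ and $0\le\tau\le\theta/2$, let
\[
\mu_\tau(Q)=\min_{B\subseteq A,\ |B|\le r/\theta}\big(\dim(P_B|Q)-\tau|B|\big),
\]
and let $B_\tau(Q)$ be a minimizer of largest size. The objective is zero at $B=\emptyset$ and is at least $\theta|B|/2-\dim Q$ on the feasible sets. Hence $B_\tau(0)=\emptyset$, and every minimizer has size at most $r/(2\theta)$. In particular the union of two minimizers is feasible, and so is a minimizer with one element added. It follows that for $\tau>0$, $P_t\subseteq Q$ implies $t\in B_\tau(Q)$.

Let $Q\subseteq Q'$ have dimension at most $r/4$, and put $B=B_\tau(Q)$, $B'=B_\tau(Q')$. Then
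\[
\dim(P_B|P_{B'}+Q')\le\dim(P_B|P_{B\cap B'}+Q)\le\tau|B\setminus B'|,
\]
where the last step compares $B$ with $B\cap B'$. So $B\cup B'$ is a minimizer for $Q'$, and $B\subseteq B'$. Thus $B_\tau(Q)$ is unique and increases with $Q$.

As a function of $\tau$, $\mu_\tau(Q)$ is piecewise linear, vanishes at $0$, and has slope $-|B_\tau(Q)|$ almost everywhere. For an edge $(u,v)$ between reachable nodes put $Q=Q_u\cap Q_v$. Then
\begin{align*}
&\int_0^{\theta/2}|B_\tau(Q_v)\setminus B_\tau(Q_u)|\,d\tau\\
&\quad\le\int_0^{\theta/2}\big(|B_\tau(Q_v)|-|B_\tau(Q)|\big)\,d\tau\\
&\quad=\mu_{\theta/2}(Q)-\mu_{\theta/2}(Q_v)\le\dim(Q_v|Q_u).
\end{align*}
The last step uses $\dim(P_B|Q)\le\dim(P_B|Q_v)+\dim(Q_v/Q)$.

For $\tau>0$, every remaining path from $S$ to $T_t$ has an edge $(u,v)$ with $t\in B_\tau(Q_v)\setminus B_\tau(Q_u)$. So there are at least $f'(\{t\})$ such edges. Sum over $t\in A$ and integrate over $\tau$. \done

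In the next two lemmas the rates are integers, and we divide the messages into \emph{streams} of rate one. A \emph{request} is a pair consisting of a terminal and a stream that it wants. Thus $g(B)$ counts the streams requested in $B$. Let $\omega_1(A)$ be the number of requests made by terminals in $A$, and $\omega_2(A)$ the number of unordered pairs of these requests that concern the same stream.

\begin{lemma}\label{sample}
Suppose that $\sum_{t\in B}\phi_t\ge g(B)-\Delta$ for all $B\subseteq A$. Then for $0<x\le1$,
\[
\sum_{t\in A}\phi_t\ge\omega_1(A)-x\,\omega_2(A)-\Delta/x .
\]
\end{lemma}

\pf Put each terminal of $A$ in $B$ independently with probability $x$. By inclusion--exclusion, the mean of $g(B)$ is at least $x\omega_1(A)-x^2\omega_2(A)$. Take means in the hypothesis and divide by $x$. \done

The \emph{cost} of a set of requests is the infimum of $n/s$ over linear codes of block length $n$ that serve these requests with $s$ symbols per stream. By time sharing, the cost of a union is at most the sum of the costs. The following lemma is the central step. Put $\sigma=1/(2\ell)$.

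\begin{lemma}\label{core}
Let $A$ be a nonempty set of at most $K$ terminals whose requests satisfy the cut conditions. Let $p$ and $d\le2K$ be positive integers. Suppose that each terminal in $A$ makes between $\sigma p$ and $p$ requests, each stream is requested by at most $d$ terminals, and there are $h\le2Kp/d$ streams. Then some set of $\gtrsim p|A|$ requests has cost $\lesssim K^{2/5}$.
\end{lemma}

\pf Let $R=\lceil K^{1/5}\rceil$. If $d\le R$, divide the requests into $d$ sets, none of which has two requests for the same stream. By the max-flow min-cut theorem each set can be routed at cost at most one, and we are done. So assume $d>R$, and put
\[
\lambda=\lceil d/R\rceil\le2d/R,\qquad\delta=\sigma/16 .
\]

Replace each terminal by a virtual terminal, joined to it by $p$ new edges. The new min-cut to $B$ is $\min_{B'\subseteq B}(f(B')+p|B\setminus B'|)\ge g(B)$, and the new edges can be simulated inside the old terminals. In this network choose $(P_t)$ as in (\ref{generic}). Then $\dim P_B\ge g(B)$ and $\sigma p\le\dim P_t\le p$. For $Z\subseteq A$ define
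\[
\cl(Z)=\{t\in A:\dim(P_t|P_Z)\le\delta p\}.
\]

As long as some $Z$ with $1\le|Z|\le R$ has at least $\lambda|Z|$ unassigned terminals in $\cl(Z)$, assign those terminals to a new cluster. This produces disjoint clusters $B_j\subseteq\cl(Z_j)$ with $|B_j|\ge\lambda|Z_j|$. Let $A_1$ be their union, let $A_2=A\setminus A_1$, and put $n_i=|A_i|$. When the process stops,
\begin{equation}\label{sparse}
|\cl(Z)\cap A_2|<\lambda|Z|\quad\mbox{whenever }1\le|Z|\le R.
\end{equation}

\emph{Case 1: $n_1\ge|A|/2$.} We shall send one list of streams to each cluster.

To form the list for $B_j$, select terminals of $B_j$ one at a time, each requesting more than $2\delta p$ streams not requested by the earlier ones, until this is impossible. Suppose $k$ terminals are selected, and let $J_j$ be the set of their streams. Since $\dim P_B\ge g(B)$ and $B_j\subseteq\cl(Z_j)$,
\[
2\delta pk\le|J_j|\le Rp+\delta pk .
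\]
Hence $|J_j|\le2Rp$. Every terminal in $B_j$ requests at least $\sigma p-2\delta p\ge\sigma p/2$ streams of $J_j$.

Let $\kappa=4R/\sigma$, which is an integer. Choose a subspace $Y\subseteq L$ minimizing $\kappa\dim Y+\sum_j\dim(P_{Z_j}|Y)$, and denote images in $L/Y$ by bars. Comparison with the zero subspace gives $\dim Y\le pn_1/(\lambda\kappa)$. Comparison with subspaces containing $Y$ gives
\begin{equation}\label{stable}
\kappa\dim Q+\sum_j\dim(\bar P_{Z_j}|Q)\ge\sum_j\dim\bar P_{Z_j}
\end{equation}
for every $Q\subseteq\bar L$.

Consider an auxiliary network with $\kappa$ edges from its source to a single relay, and one edge from the relay to a terminal for each $j$. Apply Lemma \ref{tensor} to it, with the spaces $\bar P_{Z_j}$. By (\ref{stable}) there are $W_j\subseteq\F^{\kappa N}$ of dimension at most $N$ such that $\sum_jW_j\otimes\bar P_{Z_j}$ has dimension at least $N\sum_j\dim\bar P_{Z_j}$. This sum is therefore direct, and $\dim W_j=N$ whenever $\bar P_{Z_j}\ne0$.

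Return to the actual network and run the code for $(P_t)$ a total of $\kappa N$ times, with functionals that vanish on $Y$. This realizes the spaces $\F^{\kappa N}\otimes\bar P_t$. By directness, the source can prescribe its functional on each $W_j\otimes\bar P_{Z_j}$ independently. A terminal $t\in B_j$ learns the restriction to $W_j\otimes(\bar P_t\cap\bar P_{Z_j})$, and
\[
\dim(\bar P_t\cap\bar P_{Z_j})\ge\dim\bar P_t-\delta p .
\]
Apply Lemma \ref{sample} with $\phi_t=\dim\bar P_t$, $\Delta=\dim Y$ and $x=1/d$. As $\omega_2\le d\omega_1/2$ and $d\le\lambda R$, we get
\[
\sum_{t\in A_1}\dim\bar P_t\ge\frac{\sigma pn_1}2-\frac{dpn_1}{\lambda\kappa}\ge\frac{\sigma pn_1}4 .
\]
Each term is at most $p$, so at least $\sigma n_1/8$ terminals have $\dim\bar P_t\ge\sigma p/8=2\delta p$. Each of these sees at least $N\delta p$ dimensions of the functional of its cluster.

Take $N$ large and $s=\lfloor N\delta/(2R)\rfloor$. Let the functional of cluster $j$ be a generic linear function of $s$ symbols from each stream in $J_j$. Since $s|J_j|\le N\delta p$, all the terminals just counted decode their lists. We have served $\gtrsim p|A|$ requests at cost
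\[
\kappa N/s\lesssim R^2\lesssim K^{2/5}.
\]

\emph{Case 2: $n_2\ge|A|/2$.} We shall use Lemma \ref{mix}. Put $b=6\ell$. We claim that $A_2$ has a partition into sets $A^1,\dots,A^\lambda$, possibly empty, with
\begin{gather}
|\cl(Z)\cap A^i|\le b|Z|\quad\mbox{for all $i$ and }1\le|Z|\le R,\label{part1}\\
\sum_i\omega_2(A^i)\le R\,\omega_1(A_2).\label{part2}
\end{gather}
Assign the terminals to parts independently and uniformly. By (\ref{sparse}), for given $i$ and $Z$ with $|Z|=z$, condition (\ref{part1}) fails with probability at most $\binom{\lambda z}{bz}\lambda^{-bz}\le({\rm e}/b)^{bz}\le2^{-bz}$. The total failure probability is at most $\lambda\sum_{z\ge1}(K2^{-b})^z<1/2$. The left side of (\ref{part2}) has mean $\omega_2(A_2)/\lambda\le R\omega_1(A_2)/2$, so (\ref{part2}) fails with probability at most $1/2$. This proves the claim.

Put $\theta=\delta p/b$ and $r=\delta pR$. Let $B\subseteq A^i$ be nonempty with $\dim P_B\le r$. Build $Z\subseteq B$ by adding terminals that raise $\dim P_Z$ by more than $\delta p$, for as long as possible. Then $B\subseteq\cl(Z)$ and $1\le|Z|\le\dim P_B/(\delta p)\le R$. By (\ref{part1}), $\dim P_B\ge\theta|B|$. So Lemma \ref{label} applies to each $A^i$. It deletes $\Delta_i\le4\Gamma(A^i)/r$ edges and leaves a min-cut function $f_i$ with $\sum_{t\in A^i}f_i(\{t\})\le2\Gamma(A^i)/\theta$.

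For $B\subseteq A^i$ we have $\sum_{t\in B}f_i(\{t\})\ge f_i(B)\ge g(B)-\Delta_i$. Apply Lemma \ref{sample} to each part with $x=1/(2R)$, sum over $i$, and use (\ref{part2}):
\[
\frac{\sigma pn_2}2\le\frac{\omega_1(A_2)}2\le\Big(\frac2\theta+\frac{8R}r\Big)\sum_i\Gamma(A^i).
\]
Hence $\sum_i\Gamma(A^i)\ge2\eta p^2n_2$, where $\eta=\sigma\delta/(8b+32)\gtrsim1$.

Apply Lemma \ref{tensor} to each part, with a common large $N$, and run the $\lambda$ codes one after another. Taking the direct sum of their ambient spaces, we realize in $\lambda N$ uses a family $W_t\subseteq L'$, $t\in A_2$, with $\dim W_t\le Np$ and
\[
\dim\sum_{t\in A_2}W_t\otimes P_t\ge2\eta Np^2n_2 .
\]
Write this space as a direct sum of subspaces $\Theta_t\subseteq W_t\otimes P_t$. Each has dimension at most $Np^2$, so at least $\eta n_2$ terminals have $\dim\Theta_t\ge\eta Np^2$.

Let $s=\lfloor\eta Np\rfloor$, and form message vectors of length $m=sh$ from $s$ symbols of every stream. Each of these terminals wants at most $sp\le\dim\Theta_t$ coordinates. By directness, one linear map $\beta:L'\otimes L\to\F^m$ sends each such $\Theta_t$ onto the span of the coordinates wanted by $t$. Lemma \ref{mix} now serves all requests of these terminals, which number $\gtrsim p|A|$, at cost at most
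\[
\frac{2\sqrt{sh\lambda N}}s\lesssim\sqrt{\frac{h\lambda}p}\le2\sqrt{\frac KR}\le2K^{2/5}.
\]
This completes the proof. \done

The last lemma lets terminals with very different demands share the network. Capacities are again real.

\begin{lemma}\label{local}
In an acyclic network, let $A$ be a set of terminals with $f(A)>0$. There are capacities $c'\le c$ and a node set $U\not\ni S$ such that
\begin{itemize}
\item[a)] every $B\subseteq A$ has the same min-cut under $c'$ as under $c$;
\item[b)] $c'(e)\le c(e)/K$ unless the head of $e$ is in $U$;
\item[c)] the edges entering $U$ have total capacity at most $Kf(A)$ under $c$.
\end{itemize}
\end{lemma}

\pf Let $U_0$ be the terminal side of a minimum cut for $A$. Delete the edges leaving $U_0$ and contract $U_0$ to a sink. Among flows $x$ of value $f(A)$ to this sink, choose one minimizing $\sum_e\max\{x(e)-c(e)/K,0\}$. It saturates the edges entering $U_0$.

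Let $c'$ equal $x$ on edges with tail outside $U_0$, equal $c$ inside $U_0$, and vanish on edges leaving $U_0$. In a flow to $B\subseteq A$, the part of each path before its last entry into $U_0$ can be replaced by paths of $x$. This proves a).

In the contracted graph, allow forward moves along edges with $x(e)<c(e)/K$ and backward moves along edges with $x(e)>0$. Let $U$ be the set of nodes not reachable from $S$ by such moves. Suppose $x(e)>c(e)/K$ and the head of $e$ is reachable. Walk from $S$ to this head, and return to $S$ backward along $e$ and a path of the flow. Pushing a small amount around this closed walk lowers the objective, a contradiction. So every such head is in $U$. In particular the sink is in $U$, and b) holds once we expand the sink to $U_0$.

Finally, $x(e)\ge c(e)/K$ on edges entering $U$, and $x(e)=0$ on edges leaving $U$. The net flow into $U$ is $f(A)$, which gives c). \done

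\noindent\textbf{Proof of Theorem \ref{main}.}
The converse is the cut-set bound: the symbols crossing a cut determine everything that the terminals behind it receive, and Fano's inequality gives $g(A)\le f(A)$.

For the direct part it suffices to assume $f\ge g$ and achieve the rates with all capacities multiplied by a factor $\lesssim K^{2/5}$. We discard terminals that request nothing. At the loss of a constant factor, the rates are rational.

We may also assume that the network is acyclic. Put $n=2|V|$, and make a copy $(v,i)$ of each node for $0\le i\le n$. Join $(u,i)$ to $(v,i+1)$ with capacity $c(e)$ for each edge $e=(u,v)$, and join $(v,i)$ to $(v,i+1)$ by a memory edge of large capacity. Use $(S,0)$ as the source and the $(T_t,n)$ as terminals. Repeating a flow with $|V|$ different starting times shows that the new min-cuts are at least $nf(A)/2$. One use of the new network can be simulated by $n$ uses of the old one, so we lose only a factor two.

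\emph{Comparable demands.} Suppose first that $p_0/2<g(\{t\})\le p_0$ for all $t$. Round the capacities up to rationals, losing at most a factor two. Scale the rates and capacities to integers, and split the edges into unit edges.

We serve requests in phases. At the start of a phase let $p$ be the largest number of unserved requests at a terminal. Call a terminal \emph{heavy} while it has more than $p/2$ unserved requests. The phase repeats the following round until no terminal is heavy.

For $d=1,2,4,\dots,2^{\ell-1}$, put a stream in class $d$ if its number of unserved requests lies in $(d/2,d]$. Class $d$ has at most $2Kp/d$ streams. Each heavy terminal has at least $\sigma p$ unserved requests in some class, so one class has this property for at least a fraction $1/\ell$ of the heavy terminals. Apply Lemma \ref{core} to these terminals and their unserved requests in that class. Subsets of the requests inherit the cut conditions, so its hypotheses hold.

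A round costs $\lesssim K^{2/5}$ and serves a fraction $\gtrsim1$ of the unserved requests of heavy terminals. The number of such requests starts at no more than $Kp$ and exceeds $p/2$ unless it is zero. So a phase has $\lesssim1$ rounds. After $\ell$ phases each terminal has at most $p_0/(2K)$ unserved requests. Since $f(\{t\})>p_0/2$, routing these to one terminal at a time costs at most one in total. The whole cost is $\lesssim K^{2/5}$.

\emph{Arbitrary demands.} Put terminal $t$ in level $j$ if $2^{j-1}<g(\{t\})\le2^j$. By time sharing, at the loss of a factor $2\ell+1$, we may assume that all occupied levels are congruent modulo $2\ell+1$. Let $A_1,A_2,\dots$ be the occupied levels in increasing order, with upper ends $p_1,p_2,\dots$. Then $p_{i+1}\ge8K^2p_i$. Move each terminal $t$ behind a virtual edge of capacity $g(\{t\})$. This preserves the cut conditions and makes $f(A_i)\le Kp_i$.

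For $i=1,2,\dots$, apply Lemma \ref{local} to $A_i$ in the current network, obtaining $c_i$ and $U_i$. Then set to zero the current capacity of every edge with head in $U_i$. A path from $S$ that uses such an edge must enter $U_i$, so this step lowers any min-cut by at most $K^2p_i$. The total loss before step $i>1$ is at most $2K^2p_{i-1}\le p_i/4$. Every nonempty $B\subseteq A_i$ has $g(B)>p_i/2$, so its current min-cut is still at least $g(B)/2$. Hence the lemma applies, and the demands of $A_i$ satisfy the cut conditions under $2c_i$.

For each edge, $c_i(e)>c(e)/K$ holds for at most one $i$, since the capacity of the edge is zero afterward. There are at most $K$ levels, so $\sum_i2c_i\le4c$. Apply the result for comparable demands to each $A_i$ with capacities $2c_i$, and run these codes side by side. The total capacity used on an edge $e$ is $\lesssim K^{2/5}c(e)$. \done

We now turn to examples. They show that the exponent in Theorem \ref{main} is out of reach of separated solutions, and that for linear codes some positive exponent is necessary.

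\begin{theorem}\label{lower}
{\it For every $K\ge2$ and each statement below, there are an acyclic network with $K$ terminals and rates $(H_M)$ that satisfy the cut conditions and have the stated property.
\begin{itemize}
\item[a)] The rates $(H_M/\alpha)$ have a separated solution only if $\alpha\ge\lfloor\sqrt K\rfloor/2$.
\item[b)] Linear codes in a characteristic $\pi$, fixed before the network is chosen, achieve $(H_M/\alpha)$ only if $\alpha\ge C_\pi K^{1/4}$. Here $C_\pi>0$ depends only on $\pi$.
\item[c)] Linear codes, over any finite field, achieve $(H_M/\alpha)$ only if $\alpha\ge\frac56K^{0.165}$.
\end{itemize}}
\end{theorem}

\pf All three examples are combination networks. For certain sets $I$ of terminals there is a relay $v_I$, with edges of capacity $c_I$ from $S$ to $v_I$ and from $v_I$ to each terminal in $I$. Then $f(A)=\sum_{I\cap A\ne\emptyset}c_I$. Terminals not used in a construction request nothing.

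a) This example is analogous to the lower bound for oblivious routing in \cite{azar}. Arrange $k^2$ terminals in $k=\lfloor\sqrt K\rfloor$ rows of size $k$, and give each row a message of rate one. Take a relay of capacity $2k/k^k$ for each set containing exactly one terminal from every row. If $A$ meets $a$ rows, then
\[
f(A)\ge2k\big(1-(1-1/k)^a\big)\ge a=g(A).
\]
The terminals of a row use disjoint sets of relays. In a separated solution each message therefore needs total capacity $k/\alpha$ on the edges leaving $S$. Thus $k^2/\alpha\le2k$.

For b) and c) we use a tensor product bound; see \cite{berczi} for the connection between tensor products and linear rank inequalities. Fix a linear code of block length $n$ that achieves rates $(H'_M)$. Assign a vector $z_t$ to each terminal, over an extension of the field of the code, and extend scalars to that field. Let $Z_B$ be the span of the $z_t$ with $t\in B$.

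Let $F_M$ be the space of linear forms in $X_M$, and $F'_I$ the span of the forms received by $v_I$. Decoding means that $F_M\subseteq\sum_{I\ni t}F'_I$ for $t\in M$. Tensoring with $z_t$ and summing gives
\[
\bigoplus_MF_M\otimes Z_M\subseteq\sum_IF'_I\otimes Z_I .
\]
Comparing dimensions and dividing by $n$, we obtain
\begin{equation}\label{tb}
\sum_MH'_M\dim Z_M\le\sum_Ic_I\dim Z_I .
\end{equation}

b) We may assume $K\ge\pi^2$ by adjusting $C_\pi$. Let $q$ be the largest power of $\pi$ with $q^2\le K$, and let $m=\lfloor\sqrt q\rfloor$. The terminals are the points of $\F_q^2$. Every affine line is a relay of capacity two. Fix $B\subseteq\F_q$ of size $m$. For each $w\in\F_q^2$, the terminals in $w+B\times B$ request a message of rate one; the rates add if two of these sets coincide.

For $a=\min\{|A|,q\}$ we have $g(A)\le aq$, while at least $a(q+1)-\binom a2\ge aq/2$ lines meet $A$. So the cut conditions hold. Put $z_{(x,y)}=(x^iy^j)_{0\le i,j<m}$. These vectors have rank at most $2m-1$ on a line, and rank $m^2$ on a translate of $B\times B$. By (\ref{tb}), $q^2m^2/\alpha\le2(q^2+q)(2m-1)$. Hence $\alpha\ge m/6$, and $q>\sqrt K/\pi$ gives the claim.

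c) We amplify a small gap by taking products, in the spirit of \cite{bkl}. On three terminals take the relay sets $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2,3\}$ and the message sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. A set of size $1,2,3$ meets $2,3,4$ relay sets and $2,3,3$ message sets, respectively.

Now let $k=\lfloor\log_3K\rfloor$ and take the terminal set $[3]^k$. Use all $k$-fold products of relay sets, with unit capacities, and all $k$-fold products of message sets, with unit rates. When all factors but one are fixed, a product meets $A$ exactly when the remaining factor meets a certain subset of $[3]$. Replacing message sets by relay sets one coordinate at a time therefore shows that $g(A)\le f(A)$.

Assign $(1,0),(0,1),(1,1)$ to the three original terminals, and their tensor products to $[3]^k$. In every field the ranks of the original relay sets sum to $5$, and those of the message sets sum to $6$. Ranks multiply under products, so (\ref{tb}) gives $\alpha\ge(6/5)^k$. Finally, $\log_3(6/5)>0.165$. \done

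The loss is far smaller for the traffic of \cite{rw} extended to $K$ terminals, and here it can be found exactly.

\begin{theorem}\label{common}
{\it Let $K\ge2$ and $\gamma=(2K-3)/(K-1)$. Suppose that each $T_t$ requests a common message $X_0$ of rate $H_0$ and a private message $X_t$ of rate $H_t$. If
\[
f(A)\ge\gamma\Big(H_0+\sum_{t\in A}H_t\Big)\quad\mbox{for all }A\ne\emptyset,
\]
then there is a separated solution, in which $X_1,\dots,X_K$ are routed and $X_0$ is network coded. No smaller factor guarantees achievability, even with nonlinear codes that mix the messages.}
\end{theorem}

\pf We use the two terminal theorem \cite{rw} in the following form: for $K=2$, the cut conditions imply that a separated solution exists. It extends from integer to real data by scaling and compactness.

We first show that a separated solution exists whenever
\begin{equation}\label{add}
f(A)\ge(K-1)H_0+\sum_{t\in A}H_t\quad\mbox{for all }A\ne\emptyset .
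\end{equation}
Add a sink $T^*$, with an edge of capacity $H_0+H_t$ from each $T_t$, $t<K$. By (\ref{add}) and the max-flow min-cut theorem, one flow delivers $H_0+H_t$ to every $T_t$ with $t<K$ and $H_K$ to $T_K$. Also $f(\{K\})\ge H_0+H_K$. So the terminals $T^*$ and $T_K$ satisfy the cut conditions with common rate $H_0$ and private rates
\[
(K-2)H_0+\sum_{t<K}H_t\qquad\mbox{and}\qquad H_K .
\]

Take a separated solution of this two terminal problem. The common and private flows to $T^*$ together saturate its incoming edges. If the common flow uses $a_t\le H_0$ on the edge from $T_t$, then the private flow uses $H_0+H_t-a_t$ there. Of the private paths ending in that edge, keep an amount $H_t$ for $X_t$, and give the capacity of the remaining $H_0-a_t$ to $X_0$. Every terminal now has a flow of value $H_0$ within the share of $X_0$, as required.

Under the hypothesis of the theorem, (\ref{add}) holds for the rates
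\[
\big(\gamma H_0/(K-1),\ \gamma H_1,\dots,\gamma H_K\big).
\]
The rates $(\gamma H_0,0,\dots,0)$ also have a separated solution, with all capacity given to $X_0$. Combine the two solutions with weights $1/\gamma$ and $1-1/\gamma$. The private rates become $H_t$, and the common rate becomes $H_0/(K-1)+(\gamma-1)H_0=H_0$.

For tightness, take the combination network with unit relays $\{t,K\}$, $t<K$. The rates $H_0=1$, $H_K=K-2$, with all others zero, satisfy the cut conditions. We bound the achievable rates by an argument of the kind used for nested messages in \cite{gt}, \cite{spd}. Consider codes of block length $n$ with vanishing error and rates approaching $H'_0,H'_K$, and let $Y_t$ be the input of relay $t$. Each $Y_t$ determines $X_0$ with high probability, and together they determine $X_K$. By Fano's inequality,
\begin{align*}
nH'_K&\le\sum_{t<K}H(Y_t|X_0)+o(n)\\
&\le n(K-1)(1-H'_0)+o(n).
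\end{align*}
For $H'_0=1/\alpha$ and $H'_K=(K-2)/\alpha$ this gives $\alpha\ge\gamma$. \done

\section{Conclusion}
In a single source network with $K$ terminals and arbitrary demands, the cuts determine the capacity region to within a factor $K^{2/5}(\log K)^{O(1)}$. Separated solutions, which are optimal for two terminals, cannot give this guarantee. They do attain the best worst-case factor for one common message together with private messages.

Several questions remain. For linear codes over a fixed field the optimal exponent lies between $1/4$ and $2/5$, and we have not determined it. Our polynomial lower bounds do not cover nonlinear codes that mix messages. The codes of Theorem \ref{main} also have very large block length, and we do not know whether short codes can pass the square-root barrier.

\end{document}
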